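\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}

\title{Model selection at the linear model threshold in sparse logistic, Poisson and clipped regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of $s$ active covariates out of $d$ in generalized linear models with fixed design and bounded linear predictors. The models covered include logistic and Poisson regression and the softplus-clipped models of Guha and Pati. If the leverages of sparse submodels are at most $c/\log s$, a squared separation of order $\log d$ per omitted covariate suffices, as in the Gaussian linear model. For every design with bounded entries and well-behaved sparse eigenvalues, a polynomial-time algorithm recovers the support once $n\gtrsim s\log d$ and the non-zero coefficients exceed a multiple of $\sqrt{\log d/n}$. The order of the leverage bound is sharp for logistic, Poisson and clipped Poisson regression: with leverages of larger order, there are orthogonal designs on which every procedure fails at separation $s^{1-o(1)}$. The positive results rest on a randomization of the responses under which the oracle estimation error is exactly symmetric outside an event of small probability.
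\end{abstract}

\section{Introduction}
Generalized linear models (GLMs) are the usual way to relate a binary or count response to covariates. When there are $d$ covariates, $n$ observations and only $s$ non-zero coefficients, two questions arise: how well the coefficients can be estimated, and when the active covariates can be identified exactly.

For the Gaussian linear model both are settled up to constants. Identification is possible, whatever the design, if omitting an active covariate costs a squared distance of order $\log d$ in the mean vector; see \citet{wainwright} and \citet{shen} for this type of condition. Under sparse eigenvalue bounds, this amounts to non-zero coefficients of size at least $C\sqrt{\log d/n}$, and concave penalties reach that level with $n\gtrsim s\log d$ \citep{zhang}. Bayesian selection was treated by \citet{csv}.

For GLMs, estimation has been studied by \citet{vdg}, \citet{jiang} and \citet{jeong}. \citet{gp} introduced clipped GLMs and studied posterior contraction in the range $s\log d=o(n)$, under identifiability conditions phrased through the Kullback--Leibler (KL) divergence. They closed by asking for strong model selection consistency under further identifiability conditions. The selection results that reach weak signals work in a much smaller range. \citet{loh} assume $n\gtrsim s^3\log d$, and the Bayesian results of \citet{lee} assume $s^3\log d=o(n)$; see also \citet{barber} and, for a Bernstein--von Mises theorem, \citet{lilu}. We know of no result for general fixed designs that reaches coefficients of size $\sqrt{\log d/n}$ with $s$ of order $n/\log d$.

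The obstacle is bias. In a logistic one-way layout with $s$ equal groups, each fitted logit typically has a bias of order $s/n$. So does their average, and this exceeds $\sqrt{\log d/n}$ once $s^2\gg n\log d$. This is the incidental parameter problem of \citet{ns}; see also \citet{sur}.

In this article we remove the bias by symmetry, without expanding it. From each response we generate a random loss function whose law, near the unknown true linear predictor, is invariant under reflection in that point. Assuming bounded linear predictors and a condition on the link that all the examples of \citet{gp} satisfy, we obtain the following.
\begin{itemize}
\item A separation of order $\log d$ suffices for every design whose sparse leverages are at most $c/\log s$. Moreover, some prior that is free of the truth has a strongly selection consistent posterior.
\item Under bounded entries and sparse eigenvalue bounds, iterative thresholding recovers the support at signal size $C\sqrt{\log d/n}$ as soon as $n\ge Cs\log d$.
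\item Identifiability alone does not suffice. In logistic, Poisson and clipped Poisson regression, leverages of order larger than $1/\log s$ can raise the necessary separation to $s^{1-o(1)}$, for all procedures.
\end{itemize}

Several ingredients have precedents. In the logistic case our randomization is built from the derivative of the exponential loss \citep{fht}; related estimating functions correct for measurement error in \citet{huang}. Jittering of discrete responses appears in \citet{machado}, and our loss is a smoothed maximum score criterion \citep{horowitz}. In linear models, symmetric errors are known to give symmetric M-estimators \citep{andrews}, and \citet{lei} apply Gaussian functional inequalities to fixed-design M-estimators. The algorithm is a form of iterative hard thresholding \citep{blumensath,jain}, and the lower bound uses moment matching as in \citet{wuyang}. The new step is the exact local reduction of a GLM to a linear model with symmetric errors.

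Section \ref{sec:model} describes the models and Section \ref{sec:loss} constructs the loss. Section \ref{sec:ass} lists the assumptions, Section \ref{sec:main} states the results and Section \ref{sec:con} discusses their limits. The theorems are proved in Appendices \ref{app:1}--\ref{app:4}, with auxiliary results in Appendix \ref{app:aux}.

\subsection{Notations}
The design $X$ is $n\times d$, with rows $x_i^\T$ and columns $X_j$. For $S\subset\{1,\dots,d\}$, $V_S$ is the span of the columns in $S$ and $P_S$ is the orthogonal projector onto it. The Euclidean norm is $\|\cdot\|$, and $[u]_r$ is the point of $[-r,r]$ nearest to $u$. The truth is $\beta^*$, with $S^*=\supp(\beta^*)$ and $t_i=x_i^\T\beta^*$. Unless stated otherwise, positive constants $c,C,c_0,C_1,\dots$ depend only on the model and on the bound $B$ below.

\section{The GLM family}\label{sec:model}
The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density
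\[
f_0(y)\exp\{\theta_iT(y)-A(\theta_i)\},\qquad \theta_i=\eta(t_i),
\]
where $\eta$ is a known continuous map into the interior of the natural parameter space. We fix a known $B>0$ with $|t_i|\le B$ for all $i$, and write $\E_t$ for expectation at linear predictor $t$. The positive results use one property of the model.

\medskip
\noindent\textbf{Ratio condition:} There are bounded measurable functions $g_0,g_1$ such that
\begin{equation}\label{eq:ratio}
\E_tg_1(Y)=e^t\,\E_tg_0(Y)\quad\text{for }|t|\le B,\qquad \inf_{|t|\le B}\E_tg_0(Y)>0.
\end{equation}

\subsection{Connection to regression settings}
In the usual families, $e^\theta$ is the ratio of the expectations of two bounded statistics $G_1$ and $G_0$. Let $\nu$ denote the base density of $T$.
\begin{itemize}
\item \textit{Bernoulli, binomial, Poisson, negative binomial:} take $G_j=\mathbf 1\{T=j\}/\nu(j)$.
\item \textit{Gaussian, exponential, Pareto, Laplace:} $\nu$ is bounded below on some interval $[x,x+2]$. Take $G_j=\mathbf 1\{x+j\le T\le x+j+1\}/\nu(T)$.
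\end{itemize}
Suppose now that $e^{-\eta(t)}=a_0+a_1e^{-t}$ with $a_0\ge0$ and $a_1>0$. Then \eqref{eq:ratio} holds with $g_1=G_1$ and $g_0=(G_0-a_0G_1)/a_1$. This covers the following links.
\begin{itemize}
\item \textit{Canonical links}, including logistic and Poisson regression: $a_0=0$ and $a_1=1$.
\item \textit{Softplus clipping} $\eta(t)=\theta_\infty-\log(1+e^{\theta_\infty-t})$: $a_0=e^{-\theta_\infty}$ and $a_1=1$. Every non-identity clipping function listed by \citet{gp} has this form.
\item \textit{Negative binomial regression with log link} and known size $q$: $a_0=1$ and $a_1=q$.
\end{itemize}

\section{Construction of the randomized loss}\label{sec:loss}
Put $R=B+2$ and $\varepsilon=e^{-R/2}/\{2\|g_0\|_\infty+2\|g_1\|_\infty\}$. Independently for each $i$, draw $\tau_i$ uniformly from $[-R,R]$, independently of $Y_i$. Then draw $\xi_i\in\{-1,1\}$ with
\begin{equation}\label{eq:xi}
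\E(\xi_i\mid Y_i,\tau_i)=\varepsilon\{g_0(Y_i)e^{\tau_i/2}-g_1(Y_i)e^{-\tau_i/2}\}\in[-1/2,1/2].
\end{equation}
By \eqref{eq:ratio},
\begin{equation}\label{eq:sinh}
\E(\xi_i\mid\tau_i)=w_i\sinh\{(\tau_i-t_i)/2\},\qquad w_i=2\varepsilon e^{t_i/2}\E_{t_i}g_0(Y)\ge c.
\end{equation}
Thus $\xi_i$ is a noisy answer to the question whether $\tau_i$ exceeds $t_i$, and it is equally reliable at equal distances on the two sides of $t_i$. Let $\varphi(x)=(1-x^2)_+^2$ and $\Phi(x)=\int_0^x\varphi$, and define
\begin{equation}\label{eq:loss}
\ell_i(z)=\xi_i\Phi(z-\tau_i)+2(|z|-B-1/2)_+^2,\qquad L(\beta)=\sum_{i=1}^n\ell_i(x_i^\T\beta).
\end{equation}
We have $|\Phi|\le1$ and $|\varphi'|\le2$, and $\varphi'$ is $8$-Lipschitz. Each $\ell_i'$ is therefore $6$-Lipschitz. The loss is not convex.

\subsection{Weights on the models}
Let $b\ge1$ be an upper bound on the model size. Combining $L$ with the complexity prior on models used by \citet{gp}, we set
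\begin{equation}\label{eq:weights}
\widehat\Pi(S)\propto d^{-a|S|}\binom{d}{|S|}^{-1}\exp\Big\{-\min_{\supp(\beta)\subset S}L(\beta)\Big\},\qquad |S|\le b.
\end{equation}

\section{Assumptions on the design and the truth}\label{sec:ass}
Throughout, $d\ge\max(4,2b)$.

\subsection{Identifiability assumption}
For $\Delta>0$, let $\mathcal B(\Delta)$ be the set of $\beta$ with $|\supp(\beta)|\le b$ and $\|X\beta\|_\infty\le B$ such that
\begin{equation}\label{eq:sep}
\dist^2(X\beta,V_S)\ge\Delta\,|\supp(\beta)\setminus S|\qquad\text{for all }|S|\le b.
\end{equation}
In the examples above, the KL divergence between two parameters with bounded predictors is of the same order as $\|X(\beta-\beta')\|^2$. So $\Delta$ measures the information lost per omitted covariate. If $\|X\delta\|^2\ge\kappa_-n\|\delta\|^2$ for all $2b$-sparse $\delta$, then \eqref{eq:sep} holds with $\Delta=\kappa_-n\min_{\beta_j\ne0}\beta_j^2$. Some restriction on the predictors has to accompany \eqref{eq:sep}, because logistic responses become deterministic as the predictors grow.

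\subsection{Leverage assumption}
Define the sparse leverage
\[
h=\max_{|S|\le2b}\ \max_{1\le i\le n}(P_S)_{ii}.
\]
\noindent\textbf{Assumption $\mathcal H$:} $h\log(eb)\le c_1$, for a sufficiently small constant $c_1$.

\medskip
Suppose $\max|x_{ij}|\le M$ and $\|X\delta\|^2\ge n\phi^2\|\delta\|_1^2/(2b)$ for all $2b$-sparse $\delta$. The latter follows from the IC (Dimension) assumption of \citet{gp}, even if that is imposed only locally. Since $|x_i^\T\delta|\le M\|\delta\|_1$, we get
\begin{equation}\label{eq:lev}
h\le 2bM^2/(n\phi^2).
\end{equation}
Hence, when $M/\phi$ is bounded, Assumption $\mathcal H$ holds for large $n$ throughout their range $b\log d=o(n)$.

\section{Model selection at the linear model threshold}\label{sec:main}

\subsection{A symmetric oracle estimator}
\begin{theorem}\label{thm:1}
Let the ratio condition hold, with $|S^*|\le b$ and $\|X\beta^*\|_\infty\le B$. Let $r$ be the constant fixed after Lemma \ref{lem:mean}. There are random vectors $U\in V_{S^*}$ and $W\in V_{S^*}^\perp$ with the following properties.
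\begin{itemize}
\item[(i)] $(U,W)$ and $-(U,W)$ have the same law, and for every unit vector $v$ and $x>0$,
\[
\bbP(|v^\T U|>x)+\bbP(|v^\T W|>x)\le4e^{-cx^2}.
\]
\item[(ii)] With probability at least $1-Cbe^{-c/h}$, we have $\|U\|_\infty<r$ and $\ell_i'(t_i+U_i)=W_i$ for all $i$.
\end{itemize}
\end{theorem}

Let $\beta^\circ$ be supported in $S^*$ with $X\beta^\circ=X\beta^*+U$. On the event in (ii), $\nabla L(\beta^\circ)=X^\T W$, so $\beta^\circ$ is a stationary point of $L$ within the true model. Its error and its residual score are centered and sub-Gaussian in every direction, as for least squares. Symmetry is only available for predictors near the truth. The proof therefore extends the loss symmetrically, and uses the symmetry of the resulting estimator to show that, with high probability, no fitted predictor reaches the extension.

\subsection{Strong model selection}
Write $\epsilon_n=C(be^{-c/h}+d^{-1})$, with suitable constants. Under Assumption $\mathcal H$, this tends to zero if $d\to\infty$ and $h\to0$.

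\begin{theorem}\label{thm:2}
Let the ratio condition and Assumption $\mathcal H$ hold. There are constants $C_1,C_2$ such that, if $a\ge C_1$ and $\Delta\ge C_2a\log d$, then
\[
\inf_{\beta^*\in\mathcal B(\Delta)}\bbP\big\{\widehat\Pi(S^*)\ge1-d^{-1}\big\}\ge1-\epsilon_n.
\]
\end{theorem}

No eigenvalue or incoherence condition is imposed. The weights \eqref{eq:weights} do not use the true likelihood, but the conclusion carries over to a posterior that does.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:2}, with $\mathcal B(\Delta)$ non-empty, there is a prior $\pi$, depending only on the model and on $(X,B,b,\Delta)$, whose ordinary posterior satisfies
\[
\sup_{\beta^*\in\mathcal B(\Delta)}\E\,\pi\{\supp(\beta)\ne S^*\mid Y_1,\dots,Y_n\}\le\sqrt{2\epsilon_n}.
\]
\end{corollary}

This prior is obtained as a least favorable one, so it is not explicit.

\subsection{Selection in polynomial time}
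Assume that
\begin{equation}\label{eq:src}
\max_{i,j}|x_{ij}|\le M,\qquad \kappa_-\|\delta\|^2\le\|X\delta\|^2/n\le\kappa_+\|\delta\|^2\quad\text{for all $2b$-sparse }\delta,
\end{equation}
with $\kappa_->0$. Let $H$ be the map that takes the $b$ entries of a vector that are largest in absolute value, keeps those exceeding $\lambda$ in absolute value, and sets all other entries to zero. From $\beta^{(0)}=0$, iterate
\begin{equation}\label{eq:iht}
\beta^{(j+1)}=H\big\{\beta^{(j)}-\nabla L(\beta^{(j)})/(12\kappa_+n)\big\}.
\end{equation}
Return $\widehat\beta=\beta^{(j+1)}$ at the first $j$ with $\|\beta^{(j+1)}-\beta^{(j)}\|^2\le1/n$.

\begin{theorem}\label{thm:3}
Let the ratio condition and \eqref{eq:src} hold, and let constants depend also on $M,\kappa_-,\kappa_+$. There are $C_3,C_4,C_5$ such that the following holds with $\lambda=C_4\sqrt{\log d/n}$. Suppose
\[
n\ge C_3b\log d,\qquad |S^*|\le b/C_3,\qquad\|X\beta^*\|_\infty\le B,\qquad\min_{j\in S^*}|\beta_j^*|\ge C_5\sqrt{\log d/n}.
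\]
Then \eqref{eq:iht} stops within $Cn$ steps and, with probability at least $1-C/d$,
\[
\supp(\widehat\beta)=S^*,\qquad\|\widehat\beta-\beta^*\|_\infty\le C\sqrt{\log d/n}.
\]
\end{theorem}

In the examples of Section \ref{sec:model}, the order of the signal size cannot be lowered, by Fano's inequality applied to the $d$ models of size one. Also, the bounds on the predictors and the signal already force $\kappa_-C_5^2|S^*|\log d\le B^2n$. So for $b$ of order $|S^*|$, the sample size condition adds no restriction on sparsity beyond a constant factor.

\subsection{Necessity of the leverage assumption}
\begin{theorem}\label{thm:4}
Consider logistic, Poisson or softplus-clipped Poisson regression. Let $s\ge2$, $m\ge1$, $n\ge ms^2$ and $d\ge2s$ be integers, and let $b=s$. There is a design with $h=1/m$, whose first $s$ columns are orthogonal of norm $\sqrt n$ and whose other columns vanish, such that
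\[
\inf_{\widehat S}\ \sup_{\beta^*\in\mathcal B(\Delta)}\bbP(\widehat S\ne S^*)\ge1/4
\]
in each of the following cases. The infimum is over all, possibly randomized, procedures.
\begin{itemize}
\item[(i)] Logistic regression, whenever $1\le\Delta\le se^{-Cm}$.
\item[(ii)] All three models, if $s\to\infty$ and $m=o(\log s)$, for some $\Delta=s^{1-o(1)}$ and all large $s$.
\end{itemize}
\end{theorem}

Take $n=ms^2$ and $d=n+1$ in (ii). Then $s\log d=o(n)$ and $\Delta$ is a power of $d$, yet no prior gives uniformly consistent selection. With Theorem \ref{thm:2}, this locates the critical leverage at order $1/\log s$.

For logistic regression with $m=1$, part (i) shows that a separation of order $s$ can be necessary. A separation $C(s+\log d)$ is always sufficient. Indeed, on bounded predictors, strong convexity and sub-Gaussian concentration bound the negative log-likelihood ratio from below by $c\|X(\beta-\beta^*)\|^2-C\{s+(k+1)\log d\}$ with high probability, where $k=|\supp(\beta)\setminus S^*|$. A penalty of order $s+\log d$ per covariate then selects $S^*$.

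\section{Conclusion}\label{sec:con}
For the models considered here, with bounded linear predictors, selection at the Gaussian threshold is possible for every design with sparse leverage at most $c/\log s$. In the three models of Theorem \ref{thm:4}, this order cannot be relaxed. The results have three limitations. The constants deteriorate with $B$, and the randomization discards part of the information. The ratio condition does not cover the probit link or arbitrary clipping functions. Finally, we do not claim selection consistency for the spike-and-Laplace posterior itself, and an explicit prior in Corollary \ref{cor} remains to be found.

\appendix
\section{Proof of Theorem \ref{thm:1}}\label{app:1}
Put $\psi_i(u)=\ell_i'(t_i+u)$. By Lemma \ref{lem:sym}, $\psi_i(u)=\chi(u-\omega_i)$ for $|u|\le1/2$, where $\chi$ is odd and the $\omega_i$ are independent and symmetric. With $c_0$ from Lemma \ref{lem:mean} and $r=c_0/24$, define for $u,\omega\in\R^n$
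\[
\Psi_i(u;\omega)=\chi([u_i]_r-\omega_i)+2(u_i-[u_i]_r).
\]
Then $\Psi(-u;-\omega)=-\Psi(u;\omega)$, and $\Psi$ is $2$-Lipschitz in each argument. The slope of $\Psi_i$ in $u_i$ is everywhere at least $\chi'(\omega_i)-8r$. Let
\[
\Omega=\Big\{\omega:\ \sum_i\chi'(\omega_i)u_i^2\ge2c_0\|u\|^2\text{ for all }u\in V_{S^*}\Big\}.
\]
Since $\chi'$ is even, $\Omega=-\Omega$. Let $q_i^\T$ be the rows of an orthonormal basis of $V_{S^*}$, and let $h_i=\|q_i\|^2\le h$. Lemma \ref{lem:mean} gives $\E\chi'(\omega_i)=\E\psi_i'(0)\ge4c_0$. The independent matrices $\{\chi'(\omega_i)-\E\chi'(\omega_i)\}q_iq_i^\T$ have norm at most $4h$, and the sum of their expected squares has norm at most $4h$. Fact (a) of Appendix \ref{app:aux} gives $\bbP(\omega\notin\Omega)\le2be^{-c/h}$.

For $\omega\in\Omega$, the continuous map $u\mapsto P_{S^*}\Psi(u;\omega)$ is $c_0$-strongly monotone on $V_{S^*}$. It therefore has a unique zero $U(\omega)$, and uniqueness gives $U(-\omega)=-U(\omega)$. For $\omega,\omega'\in\Omega$ with zeros $U,U'$,
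\begin{align*}
c_0\|U-U'\|^2&\le\langle\Psi(U;\omega)-\Psi(U';\omega),U-U'\rangle\\
&=\langle\Psi(U';\omega')-\Psi(U';\omega),U-U'\rangle\le2\|\omega-\omega'\|\,\|U-U'\|.
\end{align*}
So $U(\omega)\in V_{S^*}$ and $W(\omega)=\Psi(U(\omega);\omega)\in V_{S^*}^\perp$ are odd and $C$-Lipschitz on $\Omega$. By Kirszbraun's theorem they extend to $C$-Lipschitz maps from $\R^n$ into these subspaces. Replace each extension by its odd part, which changes nothing on $\Omega$.

The symmetry in (i) is now immediate. By Lemma \ref{lem:sym}, $v^\T U$ and $v^\T W$ are distributed as centered $C$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration gives the tail bound.

The coordinate $U_i$ is the inner product of $U$ with the $i$-th column of $P_{S^*}$, which has squared norm $h_i$. Since $\sum_ih_i\le b$ and $e^{-x}\le(2/x)e^{-x/2}$,
\[
\bbP(\|U\|_\infty\ge r)\le4\sum_{i:h_i>0}e^{-cr^2/h_i}\le Cbe^{-cr^2/(2h)}.
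\]
If $\omega\in\Omega$ and $\|U\|_\infty<r$, then $W_i=\chi(U_i-\omega_i)=\psi_i(U_i)$. This proves (ii).

\section{Proofs of Theorem \ref{thm:2} and Corollary \ref{cor}}\label{app:2}
For $|S|\le b$, write $k=|S\setminus S^*|$ and $l=|S^*\setminus S|$. For $\beta$ supported in $S\cup S^*$, write $v=X(\beta-\beta^\circ)$. We work on the events of Theorem \ref{thm:1}(ii) and Lemma \ref{lem:rsc}.

We first move the base point of Lemma \ref{lem:rsc} from $0$ to $U$. The first term of $\psi_i$ has an $8$-Lipschitz derivative. The second is $4$-Lipschitz and vanishes on $[-1/2,1/2]$. As $|U_i|<r\le1/4$,
\[
\big|\{\psi_i(U_i+v_i)-\psi_i(U_i)\}-\{\psi_i(v_i)-\psi_i(0)\}\big|\le8r|v_i|+4r\mathbf 1\{|v_i|>1/4\}\le c_0|v_i|.
\]
Hence, for all such $S$ and $\beta$,
\begin{equation}\label{eq:mono}
\langle\nabla L(\beta)-\nabla L(\beta^\circ),\beta-\beta^\circ\rangle\ge c_0\|v\|^2-C(k+1)\log d.
\end{equation}

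The vector $W$ is orthogonal to $V_{S^*}$, and the orthogonal complement of $V_{S^*}$ in $V_{S\cup S^*}$ has dimension at most $k$. There are at most $d^k$ such complements, and the unit sphere of each has a $1/2$-net of at most $5^k$ points. By Theorem \ref{thm:1}(i), with probability at least $1-1/d$, simultaneously for all $S$ and $\beta$,
\begin{equation}\label{eq:score}
|\langle\nabla L(\beta^\circ),\beta-\beta^\circ\rangle|=|W^\T v|\le C\sqrt{k\log d}\,\|v\|.
\end{equation}
Neither \eqref{eq:mono} nor \eqref{eq:score} uses the separation \eqref{eq:sep}.

If $l\ge1$, let $n_S$ be the unit vector in the direction of $(I-P_S)X\beta^*$. At most $d^j$ models have $k+l=j$. So with probability at least $1-1/d$, we have $|n_S^\T U|\le C\sqrt{(k+l)\log d}$ for all these $S$. For $\beta$ supported in $S$, $\|v\|\ge n_S^\T X\beta^\circ\ge\sqrt{\Delta l}-|n_S^\T U|$. Thus
\begin{equation}\label{eq:far}
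\|v\|^2\ge\Delta l/2-C(k+l)\log d,
\end{equation}
which also holds trivially for $l=0$.

Let $\delta=\beta-\beta^\circ$ and $D(x)=\langle\nabla L(\beta^\circ+x\delta)-\nabla L(\beta^\circ),\delta\rangle$. For $x\le x_0=(c_0/24)^{1/2}$, use the bound $D(x)\ge-6x\|v\|^2$. For $x\ge x_0$, \eqref{eq:mono} gives $D(x)\ge c_0x\|v\|^2-C(k+1)\log d$. Integrating,
\[
L(\beta)-L(\beta^\circ)=W^\T v+\int_0^1D(x)\,dx\ge W^\T v+\frac{c_0}4\|v\|^2-C(k+1)\log d.
\]
Combining this with \eqref{eq:score} and \eqref{eq:far}, every $S\ne S^*$ satisfies
\[
\min_{\supp(\beta)\subset S}L(\beta)-L(\beta^\circ)\ge\frac{c_0}{16}\Delta l-C'(k+l)\log d.
\]
The minimum of $L$ over the model $S^*$ is at most $L(\beta^\circ)$. Since $b\le d/2$, the prior weight of $S$ is at most $d^{-ak+(a+1)l}$ times that of $S^*$. With $C_1=C'+3$ and $C_2$ large, we get $\widehat\Pi(S)/\widehat\Pi(S^*)\le d^{-3(k+l)}$. The sum over $S\ne S^*$ is at most $\sum_{j\ge1}d^{-2j}\le1/d$. This proves Theorem \ref{thm:2}.

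For the corollary, \eqref{eq:sep} implies that the active columns of any $\beta\in\mathcal B(\Delta)$ are linearly independent and that its non-zero coefficients are bounded away from zero. So $\mathcal B(\Delta)$ is compact and $\supp(\beta)$ is locally constant on it. For a data-dependent probability vector $p$ on models, define the risk
\[
\mathcal R(\beta,p)=\E_\beta\sum_S\big[p(S)-\mathbf 1\{S=\supp(\beta)\}\big]^2.
\]
It is continuous in $\beta$. The Bayes rule of a prior $\pi$ on $\mathcal B(\Delta)$ is its posterior $p_\pi$ on models. The Bayes risk $\mathcal R(\pi)$ is at most $2\epsilon_n$, by comparison with the point mass at the mode of $\widehat\Pi$. It is weakly upper semicontinuous, being an infimum of continuous functions, so it has a maximizer $\pi$.

For $\beta\in\mathcal B(\Delta)$ and $\pi_x=(1-x)\pi+x\delta_\beta$,
\[
\mathcal R(\pi)\ge\mathcal R(\pi_x)\ge(1-x)\mathcal R(\pi)+x\mathcal R(\beta,p_{\pi_x}).
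\]
Hence $\mathcal R(\beta,p_{\pi_x})\le2\epsilon_n$. The likelihoods have a common support, so $p_{\pi_x}\to p_\pi$ pointwise as $x\downarrow0$. Therefore $\E_\beta\{1-p_\pi(\supp\beta)\}^2\le2\epsilon_n$, and Jensen's inequality finishes the proof.

\section{Proof of Theorem \ref{thm:3}}\label{app:3}
Put $\Lambda=12\kappa_+n$ and $J(\beta)=L(\beta)+\Lambda\lambda^2|\supp(\beta)|/2$. The vector $H(y)$ minimizes $\|\beta-y\|^2+\lambda^2|\supp(\beta)|$ over $b$-sparse $\beta$. Since each $\ell_i'$ is $6$-Lipschitz, \eqref{eq:src} gives
\[
J(\beta^{(j+1)})\le J(\beta^{(j)})-\frac\Lambda4\|\beta^{(j+1)}-\beta^{(j)}\|^2.
\]
As $J(0)\le n$ and $J\ge-n$, the algorithm stops within $1+n/\kappa_+$ steps.

The bound \eqref{eq:lev} holds with $\phi^2=\kappa_-$. So for $C_3$ large, Assumption $\mathcal H$ holds and $be^{-c/h}\le1/d$. Each $\beta_j^\circ-\beta_j^*$ is a linear functional of $U$ with norm at most $(\kappa_-n)^{-1/2}$. Hence, with probability at least $1-C/d$, we have \eqref{eq:mono}, \eqref{eq:score} and
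\begin{equation}\label{eq:sup}
\|\beta^\circ-\beta^*\|_\infty\le C\sqrt{\log d/n}.
\end{equation}

Let $\beta'$ be the iterate preceding $\widehat\beta$, and put $y=\beta'-\nabla L(\beta')/\Lambda$. Let $S=\supp(\widehat\beta)$, with $k,l$ as before, and let $\delta=\widehat\beta-\beta^\circ$. Set $\mu=\lambda$ if $|S|<b$, and $\mu=\min_{j\in S}|\widehat\beta_j|>\lambda$ otherwise. In both cases, $\widehat\beta_j=y_j$ and $|\widehat\beta_j|\ge\mu$ on $S$, while $|y_j|\le\mu$ off $S$. Using $\|\widehat\beta-\beta'\|\le n^{-1/2}$,
\begin{align*}
\langle\nabla L(\widehat\beta),\delta\rangle&=\langle\nabla L(\widehat\beta)-\nabla L(\beta'),\delta\rangle+\Lambda\langle\beta'-\widehat\beta,\delta\rangle+\Lambda\langle\widehat\beta-y,\delta\rangle\\
&\le C\big(\sqrt n+n\mu\sqrt l\big)\|\delta\|.
\end{align*}
Inserting this and \eqref{eq:score} in \eqref{eq:mono}, and using \eqref{eq:src}, we obtain
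\begin{equation}\label{eq:delta}
\|\delta\|^2\le C''\{l\mu^2+(k+1)\log d/n\},
\end{equation}
where $C''$ does not depend on $C_3,C_4,C_5$.

Choose $C_4^2=4C''$ and suppose $k+l\ge1$. Then $C''(k+1)\log d/n\le(k+l)\mu^2/2$. Let $\beta_{\min}=C_5\sqrt{\log d/n}$. For $C_5$ large, \eqref{eq:sup} gives $\|\delta\|^2\ge k\mu^2+l\beta_{\min}^2/4$. Therefore
\[
k\mu^2/2+l\beta_{\min}^2/4\le(C''+1/2)\,l\mu^2.
\]
In particular $k\le(2C''+1)|S^*|$. If $C_3>2C''+2$, this gives $|S|<b$ and so $\mu=\lambda$. If also $C_5^2>(4C''+2)C_4^2$, the last display forces $l=0$ and then $k=0$, a contradiction. Thus $S=S^*$, and \eqref{eq:sup} and \eqref{eq:delta} give the error bound.

\section{Proof of Theorem \ref{thm:4}}\label{app:4}
\textit{The design.} Let $N=s-1$. Split the rows into groups $1,\dots,N$ of size $m$ and a group $0$ of size $n_0=n-mN\ge mN^2$. Let $u_j$ be the indicator of group $j$ scaled to unit norm, and let $\bar u=N^{-1}\sum_{j=1}^Nu_j$. Take
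\[
X_j=\sqrt n\,\big(u_0/\sqrt N+u_j-\bar u\big)\quad(j\le N),\qquad X_s=\sqrt{nN}\,\bar u.
\]
These columns are orthogonal of norm $\sqrt n$. They span the vectors that are constant on groups, so $h=1/m$. Suppose the predictor equals $B$ on group $0$ and $\vartheta_j$ on group $j$, and let $\bar\vartheta$ be the average of the $\vartheta_j$. Then
\begin{equation}\label{eq:coef}
\sqrt n\,\beta_j=B\sqrt{n_0/N}+\sqrt m\,(\vartheta_j-\bar\vartheta)\quad(j\le N),\qquad\sqrt n\,\beta_s=\sqrt{mN}\,\bar\vartheta.
\end{equation}
If all $|\vartheta_j-\bar\vartheta|\le B/2$, then $n\beta_j^2\ge B^2mN/4$ for $j\le N$.

\textit{Moment matching.} In all three models the mean is $\mu(t)=1/(a_*+e^{-t})$ for some $a_*\ge0$. Its inverse $\Gamma(\mu)=\log\mu-\log(1-a_*\mu)$ satisfies $\Gamma^{(K+1)}(\mu)\ge K!\,\mu^{-K-1}$ for even $K$. Fix an even $K\ge m$. Let $\mu_0<\dots<\mu_{K+1}$ be equally spaced from $\mu(-B/4)$ to $\mu_+=\mu(B/4)$. Let $\nu_0$ put mass $2^{-K}\binom{K+1}j$ on $\Gamma(\mu_j)$ for even $j$, and let $\nu_1$ do the same for odd $j$.

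Integration against $\nu_1-\nu_0$ is $2^{-K}$ times a finite difference of order $K+1$ in $\mu$. So the first $K$ moments of $\mu(t)$ agree under $\nu_0$ and $\nu_1$. By the mean value theorem for finite differences,
\[
\gamma:=\int t\,d(\nu_1-\nu_0)\ge2^{-K}K!\,\{(\mu_1-\mu_0)/\mu_+\}^{K+1}\ge e^{-CK}.
\]
For a small constant $\alpha\le1/2$, let $\nu_j'=(\alpha/m)\nu_j+(1-\alpha/m)\delta_z$, where $z$ is chosen so that $\nu_0'$ has mean zero. Both laws live on $[-B/4,B/4]$ and have second moment at most $\alpha B^2/m$. The mean of $\nu_1'$ is $\alpha\gamma/m$.

Let $Q_j$ be the law of the data when $\vartheta_1,\dots,\vartheta_N$ are independent draws from $\nu_j'$. In the logistic case the likelihood of a group is a polynomial of degree $m\le K$ in $\mu$, so $Q_0=Q_1$. In the Poisson cases the group total is sufficient and has mean $m\mu$. When its probabilities are expanded in powers of $m\mu$, the terms of degree at most $K$ cancel. Hence, for $K\ge4em\mu_+$,
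\begin{equation}\label{eq:tv}
\mathrm{TV}(Q_0,Q_1)\le N\sum_{j>K}\frac{(2m\mu_+)^j}{j!}\le2N(2em\mu_+/K)^K.
\end{equation}

\textit{The two hypotheses.} Put $\Delta_0=N\alpha^2\gamma^2/(4m)$, so that $se^{-CK}\le\Delta_0\le B^2mN/4$. Suppose $\Delta_0\ge1$.

Under the first hypothesis, draw the $\vartheta_j$ from $\nu_0'$ and use the predictors $\vartheta_j-\bar\vartheta$. By \eqref{eq:coef}, the parameter lies in $\mathcal B(\Delta_0)$ and has support $\{1,\dots,N\}$. By convexity, the KL divergence between the resulting data law and $Q_0$ is at most $CmN\,\E\bar\vartheta^2\le C\alpha$. For small $\alpha$, their total variation distance is thus at most $1/8$.

Under the second hypothesis, draw the $\vartheta_j$ from $\nu_1'$ conditionally on $\bar\vartheta\ge\alpha\gamma/(2m)$. The parameter lies in $\mathcal B(\Delta_0)$ and has support $\{1,\dots,s\}$. By Chebyshev's inequality, the conditioning removes probability at most $\alpha B^2/\Delta_0\le1/8$.

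If $\mathrm{TV}(Q_0,Q_1)\le1/8$, the two average error probabilities of any procedure sum to at least $5/8$. This gives the claim for every $\Delta\le\Delta_0$. For (i), take $K=2m$. For (ii), take the least even $K\ge\log s/\sqrt{\log\{(\log s)/m\}}$. Then $K=o(\log s)$, $K/m\to\infty$ and $K\log(K/m)/\log s\to\infty$. So \eqref{eq:tv} tends to zero and $\Delta_0=s^{1-o(1)}$.

\section{Auxiliary results}\label{app:aux}
We use the following published facts. The $\sigma_i$ are independent random signs.
\begin{itemize}
\item[(a)] Let $M_i$ be independent centered symmetric $q\times q$ matrices with $\|M_i\|\le K$ and $\|\sum\E M_i^2\|\le v$. Then $\bbP(\|\sum M_i\|\ge x)\le2q\exp\{-x^2/(2v+2Kx/3)\}$. For fixed symmetric $M_i$, $\E\|\sum\sigma_iM_i\|\le\{2\|\sum M_i^2\|\log(2q)\}^{1/2}$ \citep{tropp}.
\item[(b)] If the $f_i$ are $K$-Lipschitz with $f_i(0)=0$, then $\E\sup_z|\sum\sigma_if_i(z_i)|\le2K\,\E\sup_z|\sum\sigma_iz_i|$ over any bounded set of vectors $z$ \citep[Theorem 4.12]{lt}.
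\item[(c)] Let $G$ be a standard Gaussian vector in a Euclidean space that carries a second norm $\|\cdot\|_*$. The Euclidean ball of radius $D$ has an $x$-net for $\|\cdot\|_*$ of log-cardinality at most $C(D\,\E\|G\|_*/x)^2$. This is the dual Sudakov inequality \citep[Section 3.3]{lt}.
\item[(d)] Let $Z$ be the supremum of the absolute values of countably many sums of independent centered variables, with summands bounded by $K$ and sums of variance at most $v$. Then $\bbP(Z\ge2\E Z+x)\le\exp\{-c\min(x^2/v,x/K)\}$ with $c$ absolute. This is Talagrand's inequality \citep{massart}.
\end{itemize}

Write $\psi_i=\psi_i^0+p_i$, where
\[
\psi_i^0(u)=\xi_i\varphi(t_i+u-\tau_i),\qquad p_i(u)=4\sign(t_i+u)\,(|t_i+u|-B-1/2)_+.
\]
The function $\chi(x)=\varphi(x+2)-\varphi(x-2)$ is odd, $|\chi'|\le2$, and $\chi'$ is $8$-Lipschitz. The three lemmas assume the ratio condition and $|t_i|\le B$.

\begin{lemma}\label{lem:sym}
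Let $\omega_i=(\tau_i-t_i+2\xi_i)\mathbf 1\{|\tau_i-t_i|<2\}$. Then $\psi_i(u)=\chi(u-\omega_i)$ for $|u|\le1/2$. The law of $\omega_i$ is symmetric, and it is the image of the standard Gaussian law under a $C$-Lipschitz map.
\end{lemma}
\noindent\textit{Proof:} Let $|u|\le1/2$, so that $p_i(u)=0$, and put $x=\tau_i-t_i$. If $|x|\ge2$, both sides vanish. If $|x|<2$ and $\xi_i=1$, then $\chi(u-\omega_i)=\varphi(u-x)-\varphi(u-x-4)=\varphi(u-x)$. The case $\xi_i=-1$ is analogous.

By \eqref{eq:sinh}, the pair $(x,\xi_i)$ has density $\{1+\xi w_i\sinh(x/2)\}/(4R)$ on $(-2,2)\times\{-1,1\}$. This is invariant under $(x,\xi)\mapsto(-x,-\xi)$, and it is at least $1/(8R)$ by \eqref{eq:xi}. So $\omega_i$ is symmetric, and its law consists of an atom at zero and a density on $[-4,4]$ that is at least $1/(8R)$. Its quantile function is therefore $8R$-Lipschitz. Composing it with the Gaussian distribution function gives the required map. \qed

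\begin{lemma}\label{lem:mean}
There is $c_0\in(0,1]$ such that $\E\psi_i(0)=0$ and $u\,\E\psi_i(u)\ge4c_0u^2$ for all $i$ and all $u\in\R$.
\end{lemma}
\noindent\textit{Proof:} If $|t_i+u|\le B+1$, the support of $\varphi(t_i+u-\cdot)$ lies in $[-R,R]$. Since $\varphi$ is even, \eqref{eq:sinh} gives
\[
\E\psi_i^0(u)=\frac{w_i}{2R}\sinh(u/2)\int\varphi(x)\cosh(x/2)\,dx,
\]
and $up_i(u)\ge0$. If $|t_i+u|>B+1$, then $p_i(u)$ has the sign of $u$ and $|p_i(u)|\ge\max(2,c|u|)$, whereas $|\psi_i^0|\le1$. \qed

\medskip
We fix this $c_0$ and put $r=c_0/24$. The next lemma has a remainder that does not involve $|S^*|$.

\begin{lemma}\label{lem:rsc}
Let Assumption $\mathcal H$ hold and $|S^*|\le b$. With probability at least $1-1/d$, for all $|S|\le b$ and $v\in V_{S\cup S^*}$,
\[
\sum_i\{\psi_i(v_i)-\psi_i(0)\}v_i\ge2c_0\|v\|^2-C(|S\setminus S^*|+1)\log d.
\]
\end{lemma}
\noindent\textit{Proof:} Let $K=2/c_0$ and $F_i(x)=\{\psi_i^0(x)-\psi_i^0(0)\}[x]_K$. After centering, $\psi_i^0(x)-\psi_i^0(0)$ is bounded by $2$. Also $2|x-[x]_K|\le c_0x^2$. By Lemma \ref{lem:mean}, the sum in the statement is at least
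\begin{equation}\label{eq:red}
3c_0\|v\|^2-\Big|\sum_i(F_i-\E F_i)(v_i)\Big|.
\end{equation}
Fix $S$ and $D\ge1$. Let $Z$ be the supremum of the last absolute value over $v\in V_{S\cup S^*}$ with $\|v\|\le D$. All suprema below are over this ball.

Write $F_i(x)=\psi_i'(0)\min(x^2,1)+F_i^1(x)$. The function $F_i^1$ is $C$-Lipschitz and $|F_i^1(x)|\le C|x|^3$. For $\rho\in(0,1)$, let $\zeta(x)=x-[x]_\rho$. Then $|F_i^1([x]_\rho)|\le C\rho x^2$, and $F_i^1(x)-F_i^1([x]_\rho)$ is a $C$-Lipschitz function of $\zeta(x)$ that vanishes at zero. Symmetrization, followed by fact (b) conditionally on the $F_i$, gives
\[
\E Z\le C\,\E\sup\Big|\sum_i\sigma_iv_i^2\Big|+C\rho D^2+C\,\E\sup\Big|\sum_i\sigma_i\zeta(v_i)\Big|.
\]
Let $q_i^\T$ be the rows of an orthonormal basis of $V_{S\cup S^*}$, with $h_i=\|q_i\|^2\le h$ and $\sum h_i\le2b$. By fact (a) applied to $q_iq_i^\T$, the first expectation is at most $D^2\sqrt{2h\log(4b)}$.

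Let $G$ be a standard Gaussian vector in $V_{S\cup S^*}$. For $x^2\ge2h$,
\[
\bbP(\|G\|_\infty>x)\le2\sum_{i:h_i>0}e^{-x^2/(2h_i)}\le2\sum_i\frac{h_i}he^{-x^2/(2h)}\le\frac{4b}he^{-x^2/(2h)}.
\]
Thus $\E\|G\|_\infty\le C\varsigma$, where $\varsigma=\sqrt{h\log(eb/h)}$. By fact (c), the ball has a $\rho^3$-net in $\|\cdot\|_\infty$, consisting of its own points, with log-cardinality at most $CD^2\varsigma^2/\rho^6$.

For $v$ in the ball, $\zeta(v)$ has norm at most $D$ and at most $D^2/\rho^2$ non-zero coordinates. Passing to the nearest net point therefore changes $\sum\sigma_i\zeta(v_i)$ by at most $2\rho D^2$. The expected maximum over the net is at most $CD(1+D\varsigma/\rho^3)$. Altogether,
\[
\E Z\le CD^2\big(\rho+\varsigma/\rho^3+1/D\big).
\]
Choose $\rho$ small, and then $c_1$ in Assumption $\mathcal H$ small enough that $\varsigma/\rho^3$ is small. Then $\E Z\le c_0D^2/12$ for all $D\ge C$.

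Since $|F_i(x)|\le C\min(1,x^2)$, the summands are bounded and each sum has variance at most $CD^2$. Fact (d) gives $\bbP(Z>c_0D^2/4)\le e^{-cD^2}$. Apply this with $D^2=4^jC(k+1)\log d$ for $j\ge0$, to each of the at most $d^k$ sets $S\setminus S^*$ of size $k$. For $C$ large, the total failure probability is at most $1/d$. Outside this event, the absolute value in \eqref{eq:red} is at most $c_0\|v\|^2+C(k+1)\log d$ for every $v$. \qed

\end{document}
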